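# Only the Mean-Field Scaling Is Width-Robust in Bayesian Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The infinite-width limit of a Bayesian network depends on the exponent $\gamma$ in its readout scale $N^{-\gamma}$. Vaintrob and Hänni showed that the mean-field exponent $\gamma=1$ is width-robust: at fixed depth, infinite and polynomial width learn the same targets from polynomially many samples. We determine the learnable Boolean targets for every $\gamma>1/2$, for sigmoidal networks with $H\ge2$ hidden layers, and find that no other exponent is width-robust.

The main case is the over-rich regime $\gamma>1$. There the posterior collapses, whatever the depth, to the sign of a one-hidden-layer network. Its distribution-free sample complexity is the inverse squared margin of the target as a vote of halfspaces, up to factors polynomial in the dimension and the inverse accuracy. It therefore learns exactly the depth-two majority circuits, while the mean-field learner reaches all of $\mathsf{TC}^0$ as $H$ grows. The separation is unconditional and exponential. For the arctan and softsign activations it already occurs at widths polynomial in the sample size.

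## 1. Introduction

An infinite-width limit is a faithful model of learning only if it learns what finite networks learn. Vaintrob and Hänni [1] made this a complexity-theoretic test, and showed that Bayesian networks pass it at the mean-field scaling. We ask whether the test singles that scaling out.

**Three regimes.** Below $\gamma=1$ the hidden layers keep their prior law, the learner is a kernel method, and the test fails. Above $\gamma=1$ features move even further than in the mean-field limit. The authors of [1] regard this over-rich regime as the easier one and defer it to a companion paper. One might expect every feature-learning scaling to pass.

**Main result: depth survives only at $\gamma=1$.** Theorem 2 gives the learnable class in each regime.

| Scaling | Polynomial width | Infinite width |
|---|---|---|
| $1/2<\gamma<1$ | sums of depth-$H$ majority circuits | functions of polynomial kernel norm |
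| $\gamma=1$ | sums of depth-$H$ majority circuits | sums of depth-$H$ majority circuits |
| $\gamma>1$ | sums of depth-$H$ majority circuits | depth-two majority circuits, for every $H$ |

There is an explicit target that two hidden layers learn at $\gamma=1$ from polynomially many uniform samples. At any $\gamma>1$ and any depth, the infinite-width learner needs $2^{d/2}/\mathrm{poly}(d)$ samples to reach a certain inverse-polynomial error on it.

**The over-rich limit is explicit.** Theorem 3 describes the posterior at finite width, on test points as well as training points. Every hidden layer after the first carries one bit, the sign of a weighted vote of first-layer neurons, except where that vote is nearly tied. For tanh, the vote has maximum margin among all votes of halfspaces.

**Relation to prior work.** The closest work is [1]. Variational descriptions of the posterior at $\gamma=1$ appear in [2, 3], and van Meegen and Sompolinsky [4] found redundant class codes in sigmoidal networks at that scaling. Very strong feature learning was studied for SGD in [5], and [6] shows that feature learning can worsen rates in shallow networks.

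The geometry in Theorem 3 is a form of neural collapse [7]. A bias toward small effective depth was observed experimentally in [8]. Maximum-margin limits are known for homogeneous two-layer networks [9]. Parkinson et al. [10] separate the sample complexities of two architectures of different depth, whereas here the architecture is fixed and only the scaling changes.

Our lower bound uses the sampling argument behind margin bounds [11, 12] and the discrepancy method of [13]. The middle row of the table is a distribution-free, depth-exact form of the theorem of [1]. Its proof in Appendix A follows their cloning and active/lazy compression, together with the simulation of sigmoids by threshold gates from [14].

**The engine: saturation propagates downward.** At $\gamma>1$, an output of order one costs the readout $N^{2\gamma-1}\gg N$ nats. The posterior accepts any cost of lower order that shrinks this one. With a bounded activation, the best it can do is make each last-layer neuron equal to plus or minus the label on the sample. That requires diverging preactivations, so the last hidden matrix becomes an expensive readout for the layer below. The effect repeats down to the second layer. First-layer neurons cannot in general equal the label, so they maximize a margin instead.

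The layers live on very different scales: for tanh, roughly $\log N$, $\log\log N$, and so on. The term that determines the predictor is far smaller than the error in a leading-order estimate of the free energy. We avoid estimating the upper layers at all. Lemma 5 bounds their likelihood from both sides by the same monotone function of one variable, and this function cancels.

**Assumptions and scope.** Targets are Boolean, depth is fixed, and the activation is an odd sigmoid. Only the first layer has biases. Learnability is in the PAC sense: all input distributions, and polynomial dependence on $1/\varepsilon$. This is finer than the $o(1)$-error notion in the headline theorem of [1], and our separation uses the difference, since the error floor we prove is of order $d^{-8}$.

## 2. Setup

### 2.1 Model and prior

Inputs lie in $\{\pm1\}^d$. On $\mathbb R^N$ write $\langle u,v\rangle=N^{-1}\sum_ju_jv_j$ and $|u|^2=\langle u,u\rangle$. The Euclidean product and norm are $u\cdot v$ and $\|u\|$. The network is
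$$\zeta^1=W^1(x/\sqrt d,\,1),\qquad \zeta^{\ell+1}=N^{-1/2}W^{\ell+1}h^\ell,\qquad h^\ell=\phi(\zeta^\ell),\qquad f=N^{-\gamma}\,\alpha\cdot h^H .$$
All hidden layers have width $N$. Under the prior all parameters are independent standard Gaussians, and $\mathbb E_0$ is the prior expectation.

The activation $\phi$ is odd, Lipschitz and strictly increasing, with $\phi(\infty)=1$. It is concave and $C^2$ on $(0,\infty)$. Its tail $\tau=1-\phi$ is of one of two types.

- *Light:* $\tau(ct)/\tau(t)\to0$ as $t\to\infty$, for every $c>1$. Examples are tanh and erf.
- *Power:* $-\phi''(t)\asymp t^{-p-2}$ on $[1,\infty)$, for some $p>0$. Examples are $\frac2\pi\arctan t$ and $t/(1+|t|)$.

In both cases $t\phi'(t)/\tau(t)$ is bounded below on $[1,\infty)$. For a light tail this follows from $t\phi'(t)\ge\tau(t)-\tau(2t)$. So for some $\kappa\in(0,1]$,
$$\tau(ct)\le c^{-\kappa}\tau(t)\qquad(c,t\ge1).\tag{1}$$
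Constants $C,c>0$ and all polynomials may depend on $\phi$, $H$ and $\gamma$.

### 2.2 Learning target and Gibbs posterior

The target is $y:\{\pm1\}^d\to\{\pm1\}$. The sample has $n$ independent inputs $x_i\sim\mu$ with labels $y_i=y(x_i)$, and $\widehat L(f)=\frac1n\sum_i(f(x_i)-y_i)^2$. The posterior $\pi$ reweights the prior by
$$\exp(-N\lambda\beta\,\widehat L(f)),\qquad \lambda=N^{2\gamma-2},\quad\beta\ge1 .$$
The factor $N\lambda$ is the prior cost of an output of order one, so loss and prior compete on the same scale. At $\gamma=1$ this is the Gibbs learner of [1]. Let $\mathrm{Risk}_N$ be the mean of $(f(x)-y(x))^2$ over the sample, the posterior and $x\sim\mu$.

A family $(y_d)$ is *learnable at infinite width* if there are $\beta,n_0\le\mathrm{poly}(d,1/\varepsilon)$ such that $\limsup_N\mathrm{Risk}_N\le\varepsilon$ for all $\mu$ and all $n\ge n_0$. It is *learnable at polynomial width* if the same holds with the limit replaced by one width $N\le\mathrm{poly}(d,1/\varepsilon)$.

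Put $a=\alpha/\sqrt\lambda$, so that $f=\langle a,h^H\rangle$. Given the hidden weights, define
$$\mathcal E=\min_a\Big\{\tfrac12|a|^2+\beta\widehat L(\langle a,h^H\rangle)\Big\}.$$
Let $a^*$ be the minimizer, $f^*=\langle a^*,h^H\rangle$, and $Z=\mathbb E_0e^{-N\lambda\mathcal E}$.

**Lemma 1 (Readout).** We have $\mathcal E\le\beta$ and $\max_j|a_j^*|\le2\beta$. Given the hidden weights, $a$ is Gaussian under $\pi$, with mean $a^*$ and covariance at most $I/\lambda$. So $f(x)$ has mean $f^*(x)$ and variance at most $1/(N\lambda)$. The posterior density of the hidden weights, relative to the prior, is at most
$$e^{\beta}e^{-N\lambda\mathcal E}/Z\le e^{\beta+N\lambda\beta}.$$

*Proof.* The conditional density of $a$ is proportional to the exponential of $-N\lambda$ times the quadratic being minimized. Taking $a=0$ gives $\mathcal E\le\beta$ and $\widehat L(f^*)\le1$. Stationarity gives $a^*=\frac{2\beta}n\sum_i(y_i-f^*(x_i))h^H(x_i)$, which bounds its entries. Integrating out $a$ leaves $\det(I+2\beta K/n)^{-1/2}e^{-N\lambda\mathcal E}$, where $K$ is the Gram matrix of the $h^H(x_i)$. The determinant factor lies in $[e^{-\beta},1]$, because $\operatorname{tr}K\le n$. ∎

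### 2.3 Circuits and votes

A majority circuit has threshold gates with integer weights, and its size is its total weight. We use three classes of families $(y_d)$.

- $\mathsf{Maj}_H$: computed by depth-$H$ majority circuits of polynomial size.
- $\mathsf{Sum}_H$: for every $\varepsilon$, uniformly within $\varepsilon$ of a linear combination of depth-$H$ majority circuits, with total size and coefficients $\mathrm{poly}(d,1/\varepsilon)$.
- $\mathsf{Ker}_H$: for every $\varepsilon$, uniformly within $\varepsilon$ of a function of norm $\mathrm{poly}(d,1/\varepsilon)$ in the reproducing kernel space of the prior kernel $\lim_N\langle h^H(x),h^H(x')\rangle$.

Since $\mathsf{Maj}_H\subseteq\mathsf{Sum}_H\subseteq\mathsf{Maj}_{H+1}$, the union of the classes $\mathsf{Sum}_H$ is nonuniform $\mathsf{TC}^0$.

A *halfspace* is a function $\mathfrak h(x)=\operatorname{sgn}(\omega\cdot x+b)$ whose argument never vanishes on the cube. Its weights can be taken to be integers. Define the *vote norm* and the *vote weight* by
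$$\|g\|_{\rm v}=\min\Big\{\sum_k|c_k|:\ g=\sum_kc_k\mathfrak h_k\Big\},\qquad \mathsf R(y)=\min\{\|g\|_{\rm v}:\ yg\ge1\text{ everywhere}\}.$$

Goldmann, Håstad and Razborov [15] proved that a majority of polynomially many halfspaces with arbitrary weights lies in $\mathsf{Maj}_2$. Sampling $O(d\,\mathsf R(y)^2)$ halfspaces from an optimal vote writes $y$ as such a majority. Hence
$$(y_d)\in\mathsf{Maj}_2\iff\mathsf R(y_d)\le\mathrm{poly}(d).\tag{2}$$

If $\xi$ has distribution function $(1+\phi)/2$, then
$$\phi(t)=\mathbb E\operatorname{sgn}(t-\xi).\tag{3}$$
So every first-layer activation has vote norm at most $1$.

A parity is a constant plus a signed sum of at most $d$ thresholds of the sum of its bits. Expanding in parities gives
$$\|g\|_{\rm v}\le(d+1)\sum_{U\subseteq[d]}|\hat g(U)|,\tag{4}$$
using only halfspaces with integer weights at most $d$.

## 3. Main results

**Theorem 2 (Learnability at every scaling).** Fix $H\ge2$ and $\gamma>1/2$. The class learnable at polynomial width is $\mathsf{Sum}_H$. The class learnable at infinite width is

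1. $\mathsf{Ker}_H$ if $\gamma<1$;
2. $\mathsf{Sum}_H$ if $\gamma=1$;
3. $\mathsf{Maj}_2$ if $\gamma>1$.

Moreover $\mathsf{Ker}_H\subsetneq\mathsf{Maj}_2\subsetneq\mathsf{Sum}_H$. So learnability is width-robust if and only if $\gamma=1$.

The over-rich case rests on two quantitative statements. The first concerns a fixed sample. Put $c_\beta=2\beta/(1+2\beta)$.

**Theorem 3 (Collapse).** Let $g_0=\sum_kc_k\mathfrak h_k$ satisfy $y_ig_0(x_i)\ge1$ for all $i$. Suppose $\sum_k|c_k|=R$ and the halfspaces have integer weights at most $B$. Let $\delta\in(0,1)$ and $S=n+d+\beta+R+B+1/\delta$.

There is $N_*(S)$ such that, if $\min(N,\lambda)\ge N_*$, then with posterior probability at least $1-\delta$ some linear combination $g$ of the first-layer activations has the following properties.

(a) $\|g\|_{\rm v}\le(1+\delta)R$.

(b) All margins $y_ig(x_i)$ are positive. For each $\theta\in[\delta,1]$, the fraction that are at most $\theta$ is at most $\theta^\kappa$. For a light tail, all margins are at least $1-\delta$.

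(c) $|f(x)-c_\beta\operatorname{sgn}g(x)|\le\delta$ at every $x$ in the cube with $|g(x)|\ge\delta$.

For a power tail, $N_*$ is polynomial in $S$.

For a light tail we may take $g_0$ optimal and let $\delta\to0$. Then $g$ approaches the solution set of the linear program $\min\{\|g\|_{\rm v}:y_ig(x_i)\ge1\ \forall i\}$. This program does not involve $H$, $\gamma$, $\beta$ or $\phi$.

**Theorem 4 (Over-rich sample complexity).** Let $\gamma>1$ and $H\ge2$, and let $y$ be any target.

(a) If $\beta=1/\varepsilon$ and $n\ge d\,\mathsf R(y)^2\,\mathrm{poly}(1/\varepsilon)$, then $\limsup_N\mathrm{Risk}_N\le\varepsilon$ for every $\mu$.

(b) There is $\mu$ such that $\mathrm{Risk}_N\ge cd^{-8}$ for every $\beta\ge1$, every $n$ with $Cd^3\le n\le\mathsf R(y)^2/16$, and all large $N$.

(c) For an explicit family in $\mathsf{Sum}_2$, the bound in (b) holds for uniform $\mu$ and $Cd^3\le n\le c\,2^{d/2}d^{-8}$.

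For a power tail, (b) and (c) hold at every width $N\ge\mathrm{poly}(n,d,\beta)$.

## 4. The upper layers and their consequences

Sections 4 and 5 use the setting of Theorem 3. The symbol $\mathsf P$ denotes a polynomial in $S$, and $\mathsf P_\eta$ a polynomial in $S$ and $1/\eta$. Both may change from line to line. "Large" means above a threshold depending only on $S$ and $\eta$. For a power tail each such threshold is polynomial, since $\tau(t)\asymp t^{-p}$ for $t\ge1$.

### 4.1 Comparison with a scalar chain

Absorb the labels by setting $z_i^\ell=y_i\zeta^\ell(x_i)$ and $v_i^\ell=y_ih^\ell(x_i)$. Since $\phi$ is odd,
$$z_i^{\ell+1}=N^{-1/2}W^{\ell+1}v_i^\ell,\qquad v_i^\ell=\phi(z_i^\ell).$$
The index $j$ labels neurons, and a bar denotes the average over $i$. Define the *alignment* and the *spread* by
$$r_\ell=|\bar v^\ell|<1,\qquad s_\ell=\max_i|v_i^\ell-\bar v^\ell|.$$

Let $\Sigma$ be the covariance operator of the $v_i^H$. Its trace is at most $1-r_H^2$, and $a^*=2\beta(I+2\beta\,\bar v^H\otimes\bar v^H+2\beta\Sigma)^{-1}\bar v^H$. By the resolvent identity, dropping $\Sigma$ changes this by at most $4\beta^2(1-r_H^2)$ and leaves $2\beta\bar v^H/(1+2\beta r_H^2)$. Hence
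$$|a^*-c_\beta\bar v^H|\le12\beta^2(1-r_H).\tag{5}$$

Using (1), fix $M$ with $2n\le M\le\mathsf P$ and $\tau(M)\le1/(36n\beta^3)$. Every neuron satisfies
$$|\bar v_j^\ell|\le\phi(|\bar z_j^\ell|\vee M).\tag{6}$$
If its $n$ preactivations have the same sign, this is Jensen's inequality. Otherwise the left side is at most $1-1/n$.

Let $t$ be a standard Gaussian vector in $\mathbb R^N$, and define
$$\Phi(z)=\Big(\frac1N\sum_j\phi(|z_j|\vee M)^2\Big)^{1/2},\qquad\psi(r)=\frac\beta{1+2\beta r^2},$$
$$G_H(r)=e^{-N\lambda\psi(r)},\qquad G_\ell(r)=\mathbb E\,G_{\ell+1}(\Phi(rt)).$$
Each $G_\ell$ is nondecreasing on $[0,1]$. We compare it with the likelihood of the first $\ell$ layers,
$$Z_\ell=\mathbb E_0[e^{-N\lambda\mathcal E}\mid W^1,\dots,W^\ell].$$

**Lemma 5 (Two-sided comparison).** Always $Z_\ell\le G_\ell(r_\ell)$. Conversely, let $A\ge\phi(M)$. Then $Z_\ell\ge e^{-\mathsf PN}G_\ell(A)$ in each of these cases:

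(i) $\langle v_i^\ell,v_{i'}^\ell\rangle\ge A^2$ for all $i,i'$;

(ii) the tail is of power type and $r_\ell-C_\ell s_\ell^2\ge A$, for suitable $C_\ell=O(\beta)$.

The loss $e^{-\mathsf PN}$ does not depend on $\lambda$.

*Proof.* Each claim is proved by downward induction on $\ell$.

*Upper bound.* By Jensen's inequality, $\mathcal E\ge\min_a\{\frac12|a|^2+\beta(\langle a,\bar v^H\rangle-1)^2\}=\psi(r_H)$. Given the first $\ell$ layers, $\bar z^{\ell+1}$ has the law of $r_\ell t$. By (6), $r_{\ell+1}\le\Phi(\bar z^{\ell+1})$, which gives the induction step.

*Case (i), top layer.* Here $r_H\ge A$, so (5) gives $|a^*|\le1$. The numbers $p_i=\frac{2\beta}n(1-\langle a^*,v_i^H\rangle)$ are therefore nonnegative. Since $a^*=\sum_ip_iv_i^H$,
$$2\mathcal E=\sum_ip_i=|a^*|^2+\frac n{2\beta}\sum_ip_i^2\ge\Big(A^2+\frac1{2\beta}\Big)\Big(\sum_ip_i\Big)^2.$$
So $\mathcal E\le\psi(A)$.

*Case (i), induction step.* Slepian's inequality [16] says that raising the covariances of a centered Gaussian vector, at fixed variances, raises the probability that all coordinates exceed a given level. Compare $(z_{ij}^{\ell+1})_i$ with $At_j$ plus independent centered Gaussians of variances $|v_i^\ell|^2-A^2$. This gives
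$$\Pr\big(\min_iz_{ij}^{\ell+1}\ge u\big)\ge2^{-n}\Pr(At_j\ge u).$$
Put $Y_j=A|t_j|\vee M$ and $q=2^{-n}\Pr(t_j\ge2M)\ge e^{-\mathsf P}$. For every $u$, the right side is at least $q\Pr(Y_j\ge u)$.

We can therefore couple so that $\min_iz_{ij}^{\ell+1}\ge Y_j$ on an event of probability $q$ that is independent of $Y_j$. Do this independently for all $j$. On the intersection of these events, layer $\ell+1$ satisfies (i) with $A'=\Phi(At)\ge\phi(M)$. Hence
$$Z_\ell\ge q^Ne^{-\mathsf PN}\,\mathbb EG_{\ell+1}(\Phi(At))=q^Ne^{-\mathsf PN}G_\ell(A).$$

*Case (ii), top layer.* Restricting $a$ to multiples of $\bar v^H$ gives
$$\mathcal E\le\psi\big(r_H/\sqrt{1+2\beta s_H^2}\big)\le\psi(r_H-\beta s_H^2).$$
Take $C_H=32\beta$.

*Case (ii), induction step.* Write $r=r_\ell$ and $s=s_\ell$. As $C_\ell\ge32$ and $A\ge\frac12$, we have $2s\le r/2$. Split row $j$ of $W^{\ell+1}$ into its component $t_j$ along $\bar v^\ell$ and the rest:
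$$z_{ij}^{\ell+1}=t_j\big(r+\langle v_i^\ell-\bar v^\ell,\bar v^\ell/r\rangle\big)+\xi_{ij}.$$
The $\xi_{ij}$ are centered Gaussians of variance at most $s^2$. They are independent of $t_j$ and sum to zero over $i$.

Condition on $t_j\ge M/A$ and $\max_i|\xi_{ij}|\le Ms$ for every $j$. This event has probability at least $e^{-\mathsf PN}$. On it, $z_{ij}^{\ell+1}=t_j(r+\epsilon_{ij})$, where $|\epsilon_{ij}|\le2s$ and $\sum_i\epsilon_{ij}=0$.

Put $D_j=t_j\phi'(rt_j)$, which is at most $2$ by concavity. For a power tail, $\phi'(u)+u|\phi''(u)|\le C\phi'(rt_j)$ on $[rt_j/2,3rt_j/2]$. Taylor's theorem then gives a constant $c_1\ge1$ with
$$|\bar v_j^{\ell+1}-\phi(rt_j)|\le c_1s^2D_j,\qquad|v_{ij}^{\ell+1}-\bar v_j^{\ell+1}|\le c_1sD_j.$$
Concavity also gives $\phi(rt_j)\ge\phi(At_j)+C_\ell s^2D_j$. Let $A'=\Phi(At)$ and $D=N^{-1}\sum_jD_j$. Since $\phi(At_j)\ge\frac12$, squaring and averaging yields
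$$r_{\ell+1}-A'\ge\tfrac12(C_\ell-c_1)s^2D,\qquad s_{\ell+1}^2\le2c_1^2s^2D.$$
With $C_\ell=c_1+4c_1^2C_{\ell+1}$, layer $\ell+1$ satisfies (ii) with $A'$. Finally, the conditioned variable $At_j$ stochastically dominates the unconditioned $A|t_j|\vee M$. So the conditional mean of $G_{\ell+1}(A')$ is at least $G_\ell(A)$. ∎

### 4.2 The cost of aligning the second layer

Put $e_i=v_i^1/\sqrt N$, so that $\|e_i\|\le1$, and let $V$ be the span of the $e_i$. For $w\in\mathbb R^N$ define
$$\mathcal T(w)=\frac1n\sum_i\tau(w\cdot e_i).$$

**Lemma 6 (Trial configurations).** Let $0<\eta\le\frac1{10}$, and let $m$ and $N$ be large.

(a) If $\mathcal T(w)\le\tau(m)$, then $G_2(\phi(m))\le Z_1\exp\{N(\mathsf P+\frac12(1+\eta)^2\|w\|^2)\}$.

(b) $G_2(\phi(m))\le Z\exp\{N(\mathsf P_\eta+\frac12(1+\eta)^4R^2m^2)\}$.

(c) $G_\ell(\phi(m))\le Z\exp(\mathsf PNm^2)$ for $2\le\ell\le H$.

*Proof.* (a) We may assume $w\in V$. Each $w\cdot e_i$ is large, because $\tau(w\cdot e_i)\le n\tau(m)$. Require the projection onto $V$ of every row of $W^2$ to lie within distance $1$ of $(1+\eta)w$. Shifting a centered ball by a vector $u$ multiplies its Gaussian measure by at least $e^{-\|u\|^2/2}$. So this event has probability at least $\exp\{-N(\mathsf P+\frac12(1+\eta)^2\|w\|^2)\}$. On it, $z_{ij}^2\ge(1+\eta/2)\,w\cdot e_i$.

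For a light tail we get $\tau(z_{ij}^2)\le\tau(w\cdot e_i)/n\le\tau(m)$, so case (i) of Lemma 5 holds with $A=\phi(m)$. For a power tail, (1) gives
$$r_2\ge1-(1+\eta/2)^{-\kappa}\tau(m),\qquad s_2\le n\tau(m).$$
So case (ii) holds with $A=\phi(m)$ when $m$ is large.

(b) By Carathéodory's theorem we may assume that $g_0$ has at most $n+1$ terms, with $c_k>0$. Assign $\lfloor Nc_k/R\rfloor$ first-layer neurons to $\mathfrak h_k$. Require each to be within $\eta/(4R)$ of $\mathfrak h_k$ on the cube. By (1), it suffices that its weights lie in a unit ball around a polynomially large multiple of the weights of $\mathfrak h_k$. The event therefore has probability at least $e^{-\mathsf P_\eta N}$.

Let $w$ equal $(1+\eta)Rm/\sqrt N$ on the assigned neurons and $0$ elsewhere. Then $\|w\|\le(1+\eta)Rm$, and on the event
$$w\cdot e_i\ge(1+\eta)m\big(1-\eta/4-R(n+1)/N\big)\ge m.$$
Apply (a) and use $Z=\mathbb E_0Z_1$.

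(c) Since $\phi(m)\ge\frac12$, we have $G_\ell(\phi(m))\ge\Pr(|t_1|\ge2m)^N\,G_{\ell+1}(\phi(m))$. Combine this with (b) at $\eta=\frac1{10}$. ∎

### 4.3 Every layer after the first saturates

**Lemma 7 (Steepness).** Let $0<\epsilon\le\frac14$ and $\Gamma\ge1$. If $\lambda$ exceeds a threshold depending on $S,\Gamma,1/\epsilon$, then
$$G_\ell(1-2\epsilon)\le e^{-\Gamma N}G_\ell(1-\epsilon).$$
For a power tail the threshold is polynomial.

*Proof.* For $\ell=H$, use $-\psi'\ge2/9$ on $[\frac12,1]$. For $\ell<H$, let $r=1-2\epsilon$ and $r'=1-\epsilon$. The density of $rt$ at $z$ is at most $2^Ne^{-N\epsilon|z|^2}$ times that of $r't$. Choose $u\ge M$ with $\epsilon u^2\ge\Gamma+2$. The region $|z|\ge u$ then contributes at most $\frac12e^{-\Gamma N}G_\ell(r')$ to $G_\ell(r)$.

If $|z|<u$, at least three quarters of the coordinates are at most $2u$ in absolute value. So $\Phi(z)\le1-2\epsilon'$, where $\epsilon'=\tau(2u)/8$, and this region contributes at most $G_{\ell+1}(1-2\epsilon')$. On the other hand,
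$$G_\ell(r')\ge q^NG_{\ell+1}(1-\epsilon'),\qquad q=\Pr\big(|t_1|\ge2\tau^{-1}(\epsilon')\big).$$
Apply the induction hypothesis with $\epsilon'$ and $\Gamma'=\Gamma+1+\log(1/q)$. For a power tail, $1/\epsilon'$ and $\Gamma'$ are polynomial in $S,\Gamma,1/\epsilon$. ∎

From now on, "with high probability" means outside posterior probability $Ce^{\beta-cN}$. Define $m_\ell$ by $\phi(m_\ell)=r_\ell$.

**Corollary 8 (Saturation).** If $\lambda$ and $N$ are large, then with high probability $m_\ell$ is large and
$$\|W^\ell\|_{\rm op}\le\mathsf P\sqrt N\,m_\ell\qquad(2\le\ell\le H).$$

*Proof.* By Lemmas 1 and 5, an event $E$ determined by the first $\ell$ layers satisfies
$$\pi(E)\le e^\beta Z^{-1}\,\mathbb E_0[G_\ell(r_\ell)\mathbf 1_E].\tag{7}$$
Given a large level $m$, put $\epsilon=\tau(m)/2$. Lemmas 6(c) and 7 give
$$\pi(m_\ell\le m)\le\exp\{\beta-\Gamma N+\mathsf PN\tau^{-1}(\epsilon)^2\}.$$
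Choose $\Gamma=1+\mathsf P\tau^{-1}(\epsilon)^2$.

Gaussian concentration gives $\mathbb E_0\exp(\|W^\ell\|_{\rm op}^2/4)\le e^{CN}$. Suppose $m_\ell$ is large and the norm bound fails for a sufficiently large polynomial. Then Lemma 6(c) gives $G_\ell(r_\ell)\le Z\exp\{\|W^\ell\|_{\rm op}^2/4-(C+1)N\}$. Apply (7). ∎

## 5. Collapse to a vote

*Proof of Theorem 3.* Let $\eta\le1/(10n)$ be an inverse polynomial in $S$, to be fixed in Step 4. Work on the event of Corollary 8.

For a layer $\ell\ge2$, put $\Delta_j=1-|\bar v_j^\ell|$. Then
$$\frac1N\sum_j\Delta_j(2-\Delta_j)=1-r_\ell^2\le2\tau(m_\ell).\tag{8}$$
Call neuron $j$ *saturated* if $\Delta_j\le\eta$. By (8), all but $\eta N$ neurons are saturated. Since $\eta<1/n$, the preactivations $z_{ij}^\ell$ of a saturated neuron share a strict sign $\sigma_j$, and $|\bar v_j^\ell-\sigma_j|\le\eta$.

*Step 1: average the second layer.* Let $m=m_2$, and let $J$ be the set of saturated neurons in layer 2. Let $w_j$ be the projection onto $V$ of row $j$ of $W^2$. Define
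$$Q=\frac1N\sum_j\|w_j\|^2,\qquad w_\circ=\frac1{|J|}\sum_{j\in J}\sigma_jw_j,\qquad\mathsf V=\frac1{|J|}\sum_{j\in J}\|\sigma_jw_j-w_\circ\|^2.$$
For $j\in J$ we have $\mathcal T(\sigma_jw_j)=\Delta_j$. The function $\mathcal T$ is convex on the cone where all $w\cdot e_i$ are positive. So (8) gives
$$\mathcal T(w_\circ)\le\frac{2\tau(m)}{(2-\eta)(1-\eta)}\le(1+2\eta)\tau(m).$$
In particular every $w_\circ\cdot e_i\ge1$. By (1), the vector $w=(1+2\eta)^{1/\kappa}w_\circ$ satisfies $\mathcal T(w)\le\tau(m)$.

*Step 2: the rows are nearly equal and nearly optimal.* Lemma 6(a) and (b) give
$$G_2(r_2)\le(Z+Z_1)\exp\Big\{N\Big(\mathsf P_\eta+\tfrac12(1+\eta)^4\min(\|w\|^2,R^2m^2)\Big)\Big\}.$$
Since $\dim V\le n$, we have $\mathbb E_0[e^{(1-\eta)NQ/2}\mid W^1]\le\eta^{-nN/2}$. Also $\mathbb E_0Z_1=Z$. So by (7), outside posterior probability $2e^{\beta-N}$,
$$(1-\eta)Q\le(1+\eta)^4\min(\|w\|^2,R^2m^2)+2\mathsf P_\eta+n\log(1/\eta)+2.$$
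The last three terms sum to at most $\eta m^2$, because $m$ is large. Moreover $R\ge1$ and $Q\ge(1-\eta)(\|w_\circ\|^2+\mathsf V)$. Using each entry of the minimum in turn,
$$\|w\|\le(1+C\eta)Rm,\qquad\mathsf V\le C\eta R^2m^2.\tag{9}$$

*Step 3: the vote.* Put $e(x)=h^1(x)/\sqrt N$ and $g(x)=w\cdot e(x)/m$. By (3) and Cauchy–Schwarz, $\|g\|_{\rm v}\le\|w\|/m$. This gives (a) once $C\eta\le\delta$.

The inequality $\mathcal T(w)\le\tau(m)$ reads
$$\frac1n\sum_i\tau(m\,y_ig(x_i))\le\tau(m).$$
So the fraction of margins at most $\theta$ is at most $\tau(m)/\tau(\theta m)\le\theta^\kappa$. For a light tail, $\tau(m\,y_ig(x_i))\le n\tau(m)\le\tau((1-\delta)m)$. The margins are positive by Step 1. This proves (b).

*Step 4: test points.* Let $W^\perp$ be $W^2$ with its rows projected onto $V^\perp$. The likelihood does not depend on $W^\perp$, so given $W^1$ it keeps its prior law. Hence $\|W^\perp\|_{\rm op}\le3\sqrt N$ with high probability.

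The map from $h^1(x)$ to $f(x)$ is odd, so it suffices to treat $g(x)\ge\delta$. Put $\mathsf d_\ell=|h^\ell(x)-\bar v^\ell|$. We have $w_\circ\cdot e(x)\ge m\delta/2$, and by (9),
$$\frac1N\sum_{j\in J}\big(\sigma_j\zeta_j^2(x)-w_\circ\cdot e(x)\big)^2\le2\mathsf V+18\le C\eta R^2m^2.$$
So all but a fraction $C\eta R^2/\delta^2$ of the neurons are saturated and satisfy $\sigma_j\zeta_j^2(x)\ge m\delta/4$. For these, $h_j^2(x)$ and $\bar v_j^2$ are both within $\eta$ of $\sigma_j$. Hence $\mathsf d_2^2\le\mathsf P\eta$.

Now let $\ell\ge3$ and $\theta\in[\eta,1]$. Discard three sets of neurons.

- The unsaturated neurons form a fraction at most $\eta$.
- Those with $|\bar z_j^\ell|\le\theta m_\ell$ form a fraction at most $2\tau(m_\ell)/\tau(\theta m_\ell)\le2\theta^\kappa$, by (6) and (8).
- Those with $|\zeta_j^\ell(x)-\bar z_j^\ell|>\theta m_\ell/2$ form a fraction at most $\mathsf P\,\mathsf d_{\ell-1}^2/\theta^2$, by the norm bound of Corollary 8.

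For every other neuron, $h_j^\ell(x)$ and $\bar v_j^\ell$ are within $\eta$ of $\sigma_j$. Therefore
$$\mathsf d_\ell^2\le\mathsf P\big(\theta^\kappa+\mathsf d_{\ell-1}^2/\theta^2\big).$$
If $\mathsf d_{\ell-1}^2\le\mathsf P\eta^b$ with $b\le1$, the choice $\theta=\eta^{b/3}$ gives $\mathsf d_\ell^2\le\mathsf P\eta^{\kappa b/3}$. These polynomials $\mathsf P$ do not depend on $\eta$. So an inverse polynomial $\eta$ makes every $\mathsf d_\ell\le\delta/2$, for all such $x$ at once.

Finally, Lemma 1 gives $|a-a^*|\le2/\sqrt\lambda$ with high probability. With (5),
$$|f(x)-c_\beta|\le|a-c_\beta\bar v^H|+\mathsf d_H+(1-r_H^2)\le\delta.\qquad∎$$

## 6. Learnability

We use three standard facts. Halfspaces have VC dimension $d+1$, so their Rademacher complexity is at most $C\sqrt{d/n}$. There are at most $2^{(d+1)^2}$ of them on the cube. Rademacher complexity is unchanged by convex hulls, and composition with a Lipschitz function multiplies it by at most the Lipschitz constant [17].

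### 6.1 A small vote implies learnability

*Proof of Theorem 4(a).* Apply Theorem 3 with $R=\mathsf R(y)$ and $\delta=\theta/2$. Consider the ramp loss that equals $1$ at margins below $\theta/2$ and $0$ at margins above $\theta$. Its empirical mean at $g$ is at most $\theta^\kappa$. Its expected uniform deviation over $\|g\|_{\rm v}\le2R$ is at most $CR\theta^{-1}\sqrt{d/n}$.

So $|f(x)-c_\beta y(x)|\le\delta$, except on an event of total probability at most $\delta+\theta^\kappa+CR\theta^{-1}\sqrt{d/n}$. Lemma 1 gives $\mathbb E(f-y)^4\le C\beta^4$. By Cauchy–Schwarz,
$$\limsup_N\mathrm{Risk}_N\le\Big(\frac1{2\beta}+\frac\theta2\Big)^2+C\beta^2\Big(\theta^\kappa+\frac R\theta\sqrt{\frac dn}\Big)^{1/2}.$$
Take $\theta$ to be a small enough inverse polynomial in $1/\varepsilon$. ∎

### 6.2 The converse: learnability implies a small vote

Knowing that $g$ has little correlation with $y$ is not enough, because $g$ could be tiny on test points and still have the right sign. We exclude this by making one class rare. The learner then memorizes that class, and its vote on new points of the class is negative on average.

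**Lemma 9 (Rare class).** There is $c_0>0$ with the following property. Let $\mu_\pm$ be $\mu$ conditioned on $y=\pm1$. Suppose that $\rho=\mu(y=1)\le c_0d^{-3}$, and that $|\mathbb E_{\mu_+}\mathfrak h-\mathbb E_{\mu_-}\mathfrak h|\le\Delta$ for every halfspace. If $\gamma>1$ and $1/\rho\le n\le\Delta^{-2}$, then
$$\mathrm{Risk}_N\ge c\rho\,d^{-5}$$
for all large $N$. For a power tail, $N\ge\mathrm{poly}(n,d,\beta)$ suffices.

*Proof.* *Step 1: memorization is cheap.* By Parseval and Cauchy–Schwarz, a subset $P$ of the cube has $\sum_U|\widehat{\mathbf 1_P}(U)|\le\sqrt{|P|}$. Let $n_+$ be the number of positive samples and $P$ the set they form. By (4), $g_0=2\cdot\mathbf 1_P-1$ is admissible in Theorem 3 with $R\le5d\sqrt{n_+\vee1}$ and $B=d$.

Put $\theta=4^{-1/\kappa}$ and $\delta=\theta/8$. With posterior probability at least $\frac12$, we obtain $g$ satisfying Theorem 3(b,c) and
$$\|g\|_{\rm v}\le R':=10d\sqrt{n_+\vee1}.$$
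The same Fourier bound gives $2\le\Delta\|y\|_{\rm v}\le5d\,2^{d/2}\Delta$. Hence $\log n\le Cd$.

*Step 2: three properties of the sample.* Each of the following fails with probability at most $0.1$.

1. We have $n_+\vee1\le10\rho n$, by Markov's inequality. In particular, at least half of the samples are negative.
2. Given the first property, every halfspace has its mean over the negative samples within $C\sqrt{d/n}$ of its $\mu_-$-mean.
3. If $n_+\ge1$, then for every $k\ge1$, each set $\{\mathfrak h_1+\dots+\mathfrak h_k\le u\}$ that contains no positive sample has $\mu_+$-measure at most $Ckd^2/n_+$.

For the third, a set of measure $q$ is missed with probability at most $e^{-qn_+}$. Take a union bound over $k$ and over the at most $(k+2)2^{k(d+1)^2}$ sets. Assume that all three properties hold.

*Step 3: the mean is negative.* At most $n/4$ samples have margin at most $\theta$, and all margins are positive. So $g$ averages at most $-\theta/2$ over the negative samples. Therefore
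$$\mathbb E_{\mu_+}g\le-\frac\theta2+R'\big(C\sqrt{d/n}+\Delta\big)\le-\frac\theta2+C\sqrt{\rho d^3}\le-\frac\theta4,\tag{10}$$
provided $c_0$ is small.

*Step 4: the mean is not carried by very rare points.* We claim that
$$\mu_+(g\le-T)\le Cd^5/T^2\qquad(T>0).\tag{11}$$
This is trivial if $T>R'$ or $n_+=0$. Otherwise write $g/R'$ as a mixture of halfspaces. Let $\tilde g$ be $R'$ times the average of $k=\lceil8R'^2T^{-2}\log(16n_+)\rceil$ independent draws from it. By Hoeffding's inequality, $|\tilde g(x)-g(x)|\ge T/2$ has probability at most $1/(8n_+)$ at each $x$.

A union bound and Markov's inequality give a realization for which $\{\tilde g\le-T/2\}$ contains no positive sample and has measure at least $\frac12\mu_+(g\le-T)$. Since $k\le Cd^3n_+/T^2$, the third property gives (11).

*Step 5: conclusion.* Let $q=\mu_+(g\le-\delta)$. By (10) and (11),
$$\frac\theta4\le\delta+\int_\delta^\infty\min(q,\,Cd^5T^{-2})\,dT\le\frac\theta8+2\sqrt{Cd^5q}.$$
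So $q\ge cd^{-5}$. At these points $y=1$, while Theorem 3(c) gives $f\le-c_\beta+\delta<0$. ∎

*Proof of Theorem 4(b).* By the minimax theorem there is $\mu^*$ with $|\mathbb E_{\mu^*}y\mathfrak h|\le1/\mathsf R(y)$ for all halfspaces. Constants are halfspaces, so the masses of the two classes differ by at most $1/\mathsf R(y)$. It follows that the class-conditional laws satisfy
$$|\mathbb E_{\mu_+}\mathfrak h-\mathbb E_{\mu_-}\mathfrak h|\le4/\mathsf R(y).$$
Apply Lemma 9 to $\rho\mu_++(1-\rho)\mu_-$ with $\rho=c_0d^{-3}$. ∎

### 6.3 An explicit target

*Proof of Theorem 4(c).* Let $d=2k$ be large; for odd $d$, ignore one bit. Read the input as $(u,v)\in\mathbb F_{2^k}^2$. Choose $b$ with $c_0d^{-3}/4<2^{-b}\le c_0d^{-3}/2$. Set $y=1$ exactly when the first $b$ bits of the product $uv$ vanish. Then
$$\mathbf 1_{y=1}=2^{-b}\sum_\Lambda(-1)^{\Lambda(uv)},$$
where $\Lambda$ runs over the linear forms in those $b$ bits.

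Each term is a parity of at most $k^2$ conjunctions $u_iv_j$. It is therefore a linear combination of polynomially many thresholds of conjunctions. So $y\in\mathsf{Sum}_2$.

For $\Lambda\ne0$, the matrix $(-1)^{\Lambda(uv)}$ has orthogonal rows. Its sum over a rectangle $X\times X'$ is thus at most $\sqrt{2^k|X||X'|}$ in absolute value.

A halfspace is positive on a set of the form $\{F(u)>F'(v)\}$. Replace the values of $F$ and $F'$ by their joint ranks, which have $k+1$ bits, and split the set by the first bit at which the ranks differ. Each of the $k+1$ pieces is a union of rectangles with disjoint rows and disjoint columns. By Cauchy–Schwarz, each piece contributes at most $2^{3k/2}$.

Under the uniform distribution this gives $\mathbb E[\mathfrak h\mathbf 1_{y=1}]=2^{-b}\,\mathbb E\mathfrak h+O(d\,2^{-d/4})$. So Lemma 9 applies with $\rho\asymp d^{-3}$ and $\Delta=O(d^42^{-d/4})$. ∎

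For this target $\mathsf R(y)\ge2/\Delta$, so it is not in $\mathsf{Maj}_2$.

### 6.4 Assembly of the classification

*Proof of Theorem 2.* Let $\gamma>1$. If $(y_d)\in\mathsf{Maj}_2$, then (2) and Theorem 4(a) show that it is learnable at infinite width. Conversely, suppose it is learnable, and take $\varepsilon$ to be half the bound in Theorem 4(b). Then $\mathsf R(y_d)^2/16\le\max(n_0,Cd^3)+1$, which is polynomial. By (2), $(y_d)\in\mathsf{Maj}_2$.

Section 6.3 gives $\mathsf{Maj}_2\subsetneq\mathsf{Sum}_2\subseteq\mathsf{Sum}_H$. Appendix A treats $\gamma=1$ and polynomial width. Appendix B treats $\gamma<1$ and proves $\mathsf{Ker}_H\subsetneq\mathsf{Maj}_2$. ∎

## 7. Discussion

**Why the critical scaling is special.** At $\gamma=1$, the readout and the hidden layers all cost order $N$. The posterior can then accept a weaker signal in the last layer in exchange for a simpler computation. At $\gamma>1$, signal strength has priority over everything else, so the posterior prefers to memorize the sample in the first layer and saturate the rest.

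**Finite width and large richness.** Theorem 3 uses only that $N$ and $\lambda$ are large. It therefore covers the mean-field readout $\alpha\cdot h^H/(\gamma_0N)$ with a large richness parameter $\gamma_0=\sqrt\lambda$, as used in [2, 5].

For power tails at $\gamma>1$, there is a constant $C$ such that the target of Section 6.3 is learned when $n\ge N^C$ and not learned when $N\ge n^C$. Here $N$ and $n$ are sufficiently large polynomials in $d$, $\beta$ is a suitable polynomial, and the required error is a small multiple of $d^{-8}$. So widening a network at a fixed sample size can destroy its generalization. At $\gamma=1$, Appendix A gives one sample size that works at every width above a polynomial.

**What remains open.** For tanh, our threshold $N_*$ is a tower of exponentials of height about $H$. We expect each exponential in the width to remove one usable layer, but have not proved this. We also expect constant error on balanced targets such as inner product modulo two. Proving it would require control of the network where the vote is nearly tied. Our arguments do not cover unbounded activations or biases in the upper layers.

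## Appendix A. The critical scaling and polynomial width

Let $\mathcal A_0(B)$ be the affine functions whose coefficients have $\ell_1$ norm at most $B$. Let $\mathcal A_\ell(B)$ be the closure of the sums $\sum_kc_k\phi(g_k)$ with $g_k\in\mathcal A_{\ell-1}(B)$ and $\sum_k|c_k|\le B$. These sets are convex and compact. By contraction, $\mathcal A_H(B)$ has Rademacher complexity at most $(CB)^{H+1}\sqrt{d/n}$.

### A.1 Cloning

**Lemma 10.** Let $(y_d)\in\mathsf{Sum}_H$. There is $s=\mathrm{poly}(d,1/\varepsilon)$ such that, for every sample and every $N\ge s$,
$$\mathbb E_\pi\widehat L(f^*)\le\varepsilon+\frac s\beta\Big(1+\frac2\lambda\Big)+\frac1{N\lambda}.$$

*Proof.* Arrange circuits approximating $y$ within $\sqrt\varepsilon/2$ in $H$ layers. For some polynomial $k\ge d$, each layer has at most $k$ gates, including a constant gate. Each gate is the sign of a nonvanishing integer combination of the previous layer, of total weight at most $k$. Put $e^0=(x/\sqrt d,1)$ and $e^\ell=h^\ell/\sqrt N$.

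Let $\eta\le1/(2k)$. Suppose each gate of layer $\ell$ is uniformly within $\eta$ of some $\omega\cdot e^\ell(x)$ with $\|\omega\|\le\sqrt{2k}$. This holds for the inputs. For a gate $g$ of the next layer, there is then a unit vector $\omega$ with $g(x)\,\omega\cdot e^\ell(x)\ge(2k)^{-3/2}$ everywhere.

Assign $\lfloor N/k\rfloor$ rows to $g$, and condition each to have a polynomially large component along $\omega$. The other components add Gaussian noise of variance at most $2$ at each input. By (1), the mean activation is within $\eta/2$ of $g$. Apply Hoeffding's inequality and a union bound over the gates and the cube. With probability at least $\frac12$, every group average is uniformly within $\eta$ of its gate. This continues the induction.

Choose $\eta$ to be a small inverse polynomial. With prior probability at least $e^{-sN}$, some $a$ with $|a|^2\le s$ then fits $y$ uniformly within $\sqrt\varepsilon$, and so $\mathcal E\le s+\beta\varepsilon$. Lemma 1 gives
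$$\pi(\mathcal E\ge s+\beta\varepsilon+u)\le e^{\beta+sN-N\lambda u}.$$
Integrate in $u$ and use $\widehat L(f^*)\le\mathcal E/\beta$. ∎

### A.2 Compression

We use the active/lazy split of [1], with a transport inequality in place of their Stein argument. This works directly at finite width.

**Lemma 11.** Let $\gamma=1$ and $\eta>0$. There is $B=\mathrm{poly}(d,\beta,1/\eta)$ such that, for every sample, every distribution $\nu$ on the cube and every $N\ge B$,
$$\mathbb E_\pi\inf\big\{\|f^*-\tilde f\|_{L^1(\nu)}:\ \tilde f\in\mathcal A_H(B),\ |\tilde f|\le2\beta\big\}\le\eta.$$

*Proof.* By Lemma 1, the hidden weights have density at most $e^{2\beta N}$. We use two facts about a law on $\mathbb R^k$ with relative entropy $K$ to the standard Gaussian. Its second moment is at most $4K+2k$, by the Donsker–Varadhan inequality. It can be coupled to a standard Gaussian with mean squared distance at most $2K$, by Talagrand's inequality [18].

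*Summaries.* Let $k_H=\lceil2\beta\rceil$, and let $k_1,\dots,k_{H-1}$ be integers chosen below. For $\ell<H$, take orthonormal eigenvectors of $\mathbb E_\nu\,h^\ell\otimes h^\ell$ for the eigenvalues at least $1/k_\ell$. The trace is at most $1$, so there are at most $k_\ell$ of them. The eigenvalue equation bounds their entries by $k_\ell$. Let $u_j^\ell$ be the vector of their $j$th entries, and put $u_j^H=a_j^*$.

With $F(u,z)=(u\phi(z),\phi(z)^2)$, define
$$\mathsf S_\ell(x)=\frac1N\sum_jF(u_j^\ell,\zeta_j^\ell(x))=:\big(\mathsf m_\ell(x),\,|h^\ell(x)|^2\big).$$
Then $\mathsf m_H=f^*$. On the relevant range, $F$ is bounded and Lipschitz with constants $\mathrm{poly}(k_\ell)$.

We construct random functions $\tilde\zeta_j^\ell\in\mathcal A_{\ell-1}(B)$. Let $\tilde{\mathsf S}_\ell=(\tilde{\mathsf m}_\ell,\tilde q_\ell)$ be their summary, averaged over the auxiliary randomness. Put $\mathsf e_\ell=\mathbb E_\pi\mathbb E_\nu\|\mathsf S_\ell-\tilde{\mathsf S}_\ell\|$.

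In the first layer, keep $\zeta_j^1$ if it lies in $\mathcal A_0(B)$, and otherwise replace it by $0$. The second-moment bound gives $\mathsf e_1\le\mathrm{poly}(k_1,d,\beta)/B$.

*Resampling the lazy part.* Split along the chosen eigenvectors:
$$\zeta_j^{\ell+1}=b_j\cdot\mathsf m_\ell+N^{-1/2}W_j^\perp\cdot h^\perp,\qquad\sigma^2:=|h^\perp|^2=|h^\ell|^2-\|\mathsf m_\ell\|^2.$$
Here $\mathbb E_\pi N^{-1}\sum_j\|b_j\|^2\le C(k_\ell+\beta)$. Round each $u_j^{\ell+1}$ to a grid of mesh $1/k_\ell$. Condition on the lower layers, the $b_j$, and the rounded vectors. Conditioning on a discrete variable raises mean relative entropy by at most its entropy. So the mean conditional relative entropy of $W^\perp$ is at most
$$K=N\big(2\beta+k_{\ell+1}\log(3k_\ell k_{\ell+1})\big).$$

Write $W^\perp=X+Y$, where $X$ is conditionally standard Gaussian and $\mathbb E\|Y\|_F^2\le2K$. The spectral cutoff gives $\mathbb E_\nu(N^{-1/2}Y_j\cdot h^\perp)^2\le\|Y_j\|^2/k_\ell$. Now drop $Y$, average over the independent rows of $X$, and undo the rounding. This shows that $\mathsf S_{\ell+1}$ is within $\mathrm{poly}(k_{\ell+1},\beta)(k_\ell^{-1/3}+N^{-1/2})$, in mean, of
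$$\frac1N\sum_j\mathbb E_{t\sim\mathcal N(0,1)}F(u_j^{\ell+1},\,b_j\cdot\mathsf m_\ell+\sigma t).$$

*The next surrogate layer.* Set
$$\tilde\zeta_j^{\ell+1}=b_j\cdot\tilde{\mathsf m}_\ell+B^{-1/2}\sum_{i\le B}t_i\big(\phi(\tilde\zeta_{j_i}^\ell)-u_{j_i}^\ell\cdot\tilde{\mathsf m}_\ell\big).$$
The $t_i$ are standard Gaussians, the $j_i$ are uniform indices, and all draws, including those of the $\tilde\zeta^\ell_{j_i}$, are independent.

At each input, the second term is conditionally Gaussian. By orthonormality, its conditional variance has mean $\tilde q_\ell-\|\tilde{\mathsf m}_\ell\|^2$, which is within $3\|\mathsf S_\ell-\tilde{\mathsf S}_\ell\|$ of $\sigma^2$. That variance has standard deviation at most $\mathrm{poly}(k_\ell)/\sqrt B$.

The function $\tilde\zeta_j^{\ell+1}$ is a combination of functions $\phi(g)$ with $g\in\mathcal A_{\ell-1}(B)$. Its coefficients have mean $\ell_1$ norm at most $\mathrm{poly}(k_\ell,\beta)\sqrt B$. Replace it by $0$ when that norm exceeds $B$. For $N\ge B$ we obtain
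$$\mathsf e_{\ell+1}\le\mathrm{poly}(k_{\ell+1},\beta)\Big[k_\ell^{-1/3}+\mathrm{poly}(k_\ell)\big(\sqrt{\mathsf e_\ell}+B^{-1/4}\big)\Big].$$
Choose $k_{H-1},\dots,k_1$ in this order, and then $B$, so that $\mathsf e_H\le\eta$. All are polynomial. Take $\tilde f=\tilde{\mathsf m}_H$. ∎

### A.3 The learnable class

Let $\gamma=1$. Apply Lemma 11 with $\nu$ the average of $\mu$ and the empirical distribution. The expected gap between the population and empirical losses of $f^*$ is then at most $C\beta\eta+\mathrm{poly}(B,d)/\sqrt n$. With Lemmas 1 and 10, this shows that $\mathsf{Sum}_H$ is learnable, with one sample size for all widths above a polynomial.

Conversely, suppose $y$ is learnable. By Jensen's inequality, the risk of $f^*$ is at most that of $f$. So for every $\mu$, Lemma 11 gives $\tilde f\in\mathcal A_H(B)$ with $\|\tilde f-y\|_{L^1(\mu)}\le3\sqrt\varepsilon$, where $B$ is polynomial and independent of $\mu$. By the minimax theorem, one $\tilde f\in\mathcal A_H(B)$ achieves this bound at every input.

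Each function in $\mathcal A_\ell(B)$ is uniformly within $\eta$ of $B$ times an average of depth-$\ell$ majority circuits, of total size $\mathrm{poly}(B,d,1/\eta)$. For $\ell=0$, sample literals and constants. For the induction step, (3) writes $\phi$ of such a scaled average as a mixture of threshold gates with unit weights. Sample from the resulting mixture, using Hoeffding's inequality over the cube. Hence $y\in\mathsf{Sum}_H$.

Now let $\gamma>1/2$ be arbitrary and let $N,\beta$ be polynomial. By Lemma 1, the hidden weights have polynomial second moments. So $f^*\in\mathcal A_H(B)$ except with probability $\mathrm{poly}(N,d,\beta)/B$, which gives the conclusion of Lemma 11 for a polynomial $B$. Both arguments above then apply. In Lemma 10, first choose $N\ge s$ with $N\lambda\ge1/\varepsilon$, and then choose $\beta$.

## Appendix B. The lazy scalings

Let $1/2<\gamma<1$. By Lemma 1, the hidden weights have density at most $e^{o(N)}$. Apply Hoeffding's inequality layer by layer. Under the prior, the Gram matrix of $h^H$ on the cube differs from its limit $K$ by a fixed amount with probability $e^{-\Omega(N)}$. So it also converges under the posterior. Since $N\lambda\to\infty$, the output converges in mean square to the minimizer of
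$$\tfrac12\|f\|_K^2+\beta\widehat L(f).$$

This minimizer lies in the ball $\|f\|_K^2\le2\beta$, whose Rademacher complexity is at most $\sqrt{2\beta/n}$. So $\mathsf{Ker}_H$ is learnable. The minimax argument of Section A.3, applied to this ball, gives the converse.

The kernel depends only on $x\cdot x'$. It is therefore diagonal in the parity basis, with eigenvalues that depend only on the degree and sum to at most $1$. Hence
$$\sum_U|\hat f(U)|\le\|f\|_K,\qquad|\hat f(U)|\le\binom d{|U|}^{-1/2}\|f\|_K.$$
The first inequality, with (2) and (4), gives $\mathsf{Ker}_H\subseteq\mathsf{Maj}_2$. The second excludes the parity of $\lfloor d/2\rfloor$ bits, which lies in $\mathsf{Maj}_2$. ∎
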